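\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,cite}
\usepackage[noend]{algpseudocode}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{notation*}{Notation}

\begin{document}

\title{Bilevel Learning via Multiscale Inexact Stochastic Gradient Descent: The Optimal Cost of Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bilevel learning, every hypergradient comes from an inner solver whose cost grows as its tolerance shrinks. Salehi, Mukherjee, Roberts and Ehrhardt proved that inexact stochastic gradient descent reaches gradient norm $\eps$ with about $\eps^{-4}$ hypergradients, most of them computed to tolerance $\mathcal O(\eps)$. Standard variance reduction lowers this count but still asks for high precision. We prove a convergence theorem for a multiscale method that uses the optimal number $\mathcal O(\min\{\sqrt m\,\eps^{-2},\eps^{-3}\})$ of hypergradients on $m$ samples and computes most of them coarsely. On large data sets, the typical tolerance does not decrease with $\eps$ at all. We then determine the least total cost up to constants, for every $m$ and every solver cost $c(\delta)$ that satisfies a doubling condition in the tolerance $\delta$. The lower bound covers all randomized methods that choose samples, points and tolerances adaptively. For large $m$ and $c(\delta)=\delta^{-\nu}$, the optimal cost has order $\eps^{-3}$ if $\nu<1$, $\eps^{-3}\log^{3/2}(1/\eps)$ if $\nu=1$, and $\eps^{-2-\nu}$ if $\nu>1$. Linearly convergent solvers need $\mathcal O(\eps^{-3})$ inner iterations in total, even from cold starts.
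\end{abstract}

\section{Introduction}

Bilevel learning fits the parameters $\theta\in\R^d$ of a variational reconstruction model, such as the filters of a regularizer, to training data. With $m$ training samples, the problem is
\begin{equation}\label{eq:problem}
\min_\theta\ f(\theta)\coloneqq\frac1m\sum_{i=1}^m f_i(\theta),\qquad
f_i(\theta)\coloneqq g_i(\hat x_i(\theta)),\qquad
\hat x_i(\theta)\coloneqq\arg\min_x h_i(x,\theta),
\end{equation}
where $h_i$ is the reconstruction objective of sample $i$ and $g_i$ is a supervised loss. Evaluating the hypergradient $\nabla f_i(\theta)$ involves a lower-level problem and a linear system, both solved iteratively. A learning algorithm must therefore decide how many hypergradients to compute and how accurately to compute each one.

Salehi et al.\ \cite{Salehi} study this question for inexact stochastic gradient descent (ISGD) with step sizes $\alpha_k$ and tolerances $\delta_k$. For smooth, lower-bounded $f_i$ and suitable square-summable steps, their Theorem~1 gives
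\begin{equation}\label{eq:source}
\mathcal E_K\coloneqq\min_{k<K}\E\|\nabla f(\theta^k)\|^2\le\frac{C_1+C_2\sum_{k<K}\alpha_k\delta_k^2}{K\alpha_K}.
\end{equation}
Making this bound smaller than $\eps^2$ takes at least of order $\eps^{-4}$ iterations and a root-mean-square tolerance of $\mathcal O(\eps)$. We improve both requirements by changing the search direction, and we prove that the resulting total cost is optimal.

\subsection{Related work}

The $\eps^{-4}$ lower bound of Arjevani et al.\ \cite{Arjevani} concerns samples that need not be smooth. For smooth samples with exact gradients of bounded variance, SPIDER \cite{SPIDER} and PAGE \cite{PAGE} use $\mathcal O(\min\{m+\sqrt m\,\eps^{-2},\eps^{-3}\})$ evaluations. Nested variance reduction \cite{SNVRG} does so up to logarithms. Matching lower bounds appear in \cite{SPIDER,Arjevani} under mean-squared smoothness, and Peng, Tang and Jia \cite{Peng} recently obtained the $\sqrt m\,\eps^{-2}$ bound under individual smoothness. Bilevel problems with one lower-level problem shared by all samples are treated in \cite{SRBA}.

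A fixed bias leaves an error floor \cite{Ajalloeian,Shyam}, and methods that control the bias are studied in \cite{Liu}. Recursive estimators also accumulate solver errors. In the zeroth-order bilevel methods of Ebner et al.\ \cite{Ebner}, the SPIDER variant accordingly needs a tighter tolerance than the SVRG variant, and linearly convergent inner solvers add logarithmic factors to the work.

The closest approach to saving precision is multilevel Monte Carlo. Randomized truncation \cite{McLeish,Rhee} turns bias into variance. It has been used for hyperparameter and bilevel optimization \cite{Beatson,HuCSBO} and for general biased oracles \cite{Hu21}. With cost $\delta^{-\nu}$, multilevel SGD has total cost $\mathcal O(\eps^{-4})$ for $\nu<2$ and $\mathcal O(\eps^{-2-\nu})$ for $\nu>2$. Hu et al.\ \cite{Hu24} reduce the cost further with SPIDER, under a Lipschitz-type condition on the approximate gradients themselves. An error certificate gives no such regularity: the output of a solver with a stopping test is generally discontinuous in $\theta$. We assume the certificate alone.

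\subsection{Contributions}

Theorem~\ref{thm:main} is a bound of the form \eqref{eq:source} with absolute constants and no summability condition on the steps. The hypergradients of an iteration are divided into levels. Level $j$ contains of order $2^j$ of them, yet its squared tolerance enters the bound with weight only $4^{-j}$. The most numerous hypergradients can thus be the least accurate.

Theorem~\ref{thm:cost} gives the optimal total cost for a general solver cost, with matching upper and lower bounds. For constant cost it recovers the known sample complexities. To our knowledge, the characterization for general costs is new. It improves on the methods in Table~\ref{tab:rates} by a power of $\eps$ for every $0<\nu<2$. For linearly convergent solvers, Corollary~\ref{cor:linear} replaces the bound $\mathcal O(\eps^{-4}\log(1/\eps))$ obtainable from \cite{Salehi} by $\mathcal O(\eps^{-3})$, and by $\mathcal O(\min\{\sqrt m\,\eps^{-2},\eps^{-3}\})$ with warm starts.

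Several ingredients are borrowed. The random refinement is that of \cite{McLeish,Rhee}. Gradient differences at several time lags are used in \cite{SNVRG,Arora}. Our inequality for second differences is a discrete form of a classical square-function estimate; see \cite{Dorronsoro}. The lower bound uses chains of randomly oriented directions as in \cite{Carmon,Arjevani}, and spreads each direction over all samples in the spirit of \cite{Peng}. What we add is the coupling of tolerance to lag, the use of second differences to make this coupling optimal, and a hard instance that forces work at all tolerances at once.

\section{Proposed method}

A \emph{call} $(i,\theta,\delta)$ asks the inner solver for $\nabla f_i(\theta)$ to tolerance $\delta>0$. The method has two components.

\emph{Random refinement.} The procedure $\textsc{Refine}(i,\theta,\delta,\underline\delta)$ first makes the call $(i,\theta,\delta)$ and receives $\zeta_0$. Let $R$ be the least integer $r\ge0$ with $2^{-r}\delta\le\underline\delta$. For $r=1,\dots,R$ in turn, the procedure stops with probability $2/3$, and otherwise obtains $\zeta_r$ from the call $(i,\theta,2^{-r}\delta)$. Each coin is tossed after the previous answer has arrived. If $r^*$ is the last index reached, the output is
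\begin{equation}\label{eq:refine}
\hat\zeta=\zeta_0+\sum_{r=1}^{r^*}3^r(\zeta_r-\zeta_{r-1}).
\end{equation}

\emph{Decomposition by time lag.} Fix the number of iterations $K$. Put $N=\min\{m,K\}$ and let $J$ be the least positive integer with $4^J\ge N$, so that $N\le4^J\le4N$. Write $G^i_k=\nabla f_i(\theta^k)$ and $G_k=\nabla f(\theta^k)$. These sequences, and all estimates of them, are set to zero for $k<0$. Let $(Zy)_k=y_{k-1}$ be the delay, let $X_j=Z^{2^j}$, and let $A_j=2^{-j}\sum_{r=0}^{2^j-1}Z^r$ be the average of the last $2^j$ terms. Define
\[
S_0=\tfrac14(I-3Z+Z^2+Z^3),\qquad
S_j=\tfrac14(3I-5X_j+X_j^2+X_j^3)\quad(0<j<J),\qquad
S_J=\tfrac12(3I-X_J).
\]
Set $P_j=\frac12A_j(3I-X_j)$. From $A_{j+1}=\frac12A_j(I+X_j)$ we get $A_0S_0=I-P_1$, $A_jS_j=P_j-P_{j+1}$ for $0<j<J$, and $A_JS_J=P_J$. Hence
\begin{equation}\label{eq:identity}
G=\sum_{j=0}^JA_jS_jG.
\end{equation}
Each $(S_jG^i)_k$ combines at most four hypergradients of one sample. Algorithm~\ref{alg} estimates the terms of \eqref{eq:identity} separately, each with its own tolerance.

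\begin{algorithm}[ht]
\caption{Multiscale inexact stochastic gradient descent}\label{alg}
\begin{algorithmic}[1]
\State Input: $\theta^0$, $K$, deterministic step sizes $\alpha_k$ and tolerances $\delta_{k,j}>0$ for $0\le j\le J$.
\For{$k=0,\dots,K-1$}
\State Let $\bar k=2^J\lfloor k/2^J\rfloor$. To evaluate $\nabla f_i(\theta)$ \emph{at level $j$}, run $\textsc{Refine}(i,\theta,\delta_{k,j},\delta_{k,0}/(j+1)^2)$ afresh.
\If{$m\le K$ and $k=\bar k$}
\State Evaluate $G^1_k,\dots,G^m_k$ at level $J$ and store their mean $\hat G_k$ (a \emph{snapshot}).
\EndIf
\For{$j=0,\dots,J$}
\State Draw $16\cdot2^j$ indices $i$ independently and uniformly.
\If{$j=J$ and $m\le K$}
\State Let $y^J_k$ be $\hat G_{\bar k}$ plus the sample mean of $(S_JG^i)_k-G^i_{\bar k}$, evaluated at level $J$.
\Else
\State Let $y^j_k$ be the sample mean of $(S_jG^i)_k$, evaluated at level $j$.
\EndIf
\EndFor
\State Set $z_k=\sum_{j=0}^J(A_jy^j)_k$ and $\theta^{k+1}=\theta^k-\alpha_kz_k$.
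\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

We state the results here and defer the longer proofs to the appendices.

\begin{notation*}
The letter $C$ denotes absolute positive constants, and $C_\nu$ denotes constants that depend only on $\nu$. Their values may change between occurrences. We write $\log_+t=\max\{0,\log t\}$.
\end{notation*}

\begin{assumption}\label{as:smooth}
Each $f_i$ has an $L$-Lipschitz gradient and a finite infimum $f_i^{\inf}$. The function $F=f-\frac1m\sum_if_i^{\inf}$ satisfies $F(\theta^0)\le\Delta$.
\end{assumption}

This is Assumption~1 of \cite{Salehi} with the constants named. It does not bound the variance uniformly. A gradient step of length $1/L$ on each $f_i$ shows, however, that
\begin{equation}\label{eq:growth}
\frac1m\sum_i\|\nabla f_i(\theta)\|^2\le2LF(\theta).
\end{equation}

\begin{assumption}\label{as:oracle}
Conditionally on the history up to and including a call $(i,\theta,\delta)$, its answer $\zeta$ satisfies $\E\|\zeta-\nabla f_i(\theta)\|^2\le\delta^2$. The method's coins and index draws are independent of everything that precedes them.
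\end{assumption}

The errors may be biased and may depend on the history in any way. The accuracy assumption of \cite{Salehi} is an average over the sample, and Assumption~\ref{as:oracle} is its per-sample version. For strongly convex lower-level problems, \cite[Lemma~1]{Salehi} supplies exactly this per-sample guarantee from the accuracies of the two inner solves.

\subsection{From solver error to variance}

\begin{lemma}\label{lem:refine}
Under Assumption~\ref{as:oracle}, and conditionally on the history at its start, $\textsc{Refine}(i,\theta,\delta,\underline\delta)$ satisfies
\[
\|\E\hat\zeta-\nabla f_i(\theta)\|\le\underline\delta,\qquad \E\|\hat\zeta-\E\hat\zeta\|^2\le16\delta^2.
\]
For $0\le r\le R$, it makes the call with tolerance $2^{-r}\delta$ with probability $3^{-r}$.
\end{lemma}

\paragraph{Proof strategy}
Level $j$ draws of order $2^j$ samples per iteration and is averaged over $2^j$ iterations, so its variance is divided by $4^j$. By Lemma~\ref{lem:refine}, the solver error receives the same discount. The sampling variance of level $j$ may be $4^j$ times that of a one-step difference. But $S_j$ contains the second difference $(I-X_j)^2$ for $0<j<J$, and the parallelogram law shows that all levels together contribute only a constant multiple of the one-step term. The descent inequality absorbs this contribution.

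\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:oracle} hold, and let $1/(2L)\ge\alpha_0\ge\alpha_1\ge\dots>0$. If $m\le K$, let the tolerances change only at snapshots. Put
\[
\bar\delta_k^2\coloneqq\sum_{j=0}^J4^{-j}\delta_{k,j}^2 .
\]
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\mathcal E_K\le\frac{\sum_{k<K}\alpha_k\E\big[\|\nabla f(\theta^k)\|^2+\frac14\|z_k\|^2\big]}{\sum_{k<K}\alpha_k}
\le\frac{4\Delta+534\sum_{k<K}\alpha_k\bar\delta_k^2}{\sum_{k<K}\alpha_k}.
\end{equation}
It runs \textsc{Refine} at most $66\cdot2^jK$ times at level $j$, and makes at most $400K\sqrt N$ calls in expectation.
\end{theorem}

An iteration of Algorithm~\ref{alg} is more expensive than one of ISGD, so all comparisons below count calls or their total cost.

\subsection{An example schedule and its convergence rate}

From now on, fix a target $0<\eps\le\sqrt{L\Delta}$ and set
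\begin{equation}\label{eq:params}
\chi=\frac{\sqrt{L\Delta}}{\eps},\qquad K=\lceil16\chi^2\rceil,\qquad \alpha_k=\frac1{2L}.
\end{equation}
The numbers $N$ and $J$ refer to this $K$. We use tolerances $\delta_{k,j}=\delta_j$ that do not depend on $k$, and return an iterate $\hat\theta$ drawn uniformly from $\theta^0,\dots,\theta^{K-1}$. The right side of \eqref{eq:main} is then at most $\eps^2/2+534\bar\delta^2$. Therefore
\begin{equation}\label{eq:suff}
\sum_{j=0}^J4^{-j}\delta_j^2\le\frac{\eps^2}{1068}\qquad\Longrightarrow\qquad\E\|\nabla f(\hat\theta)\|^2\le\eps^2 .
\end{equation}

\begin{corollary}\label{cor:rate}
Under Assumptions~\ref{as:smooth} and~\ref{as:oracle}, choose $\delta_J=2^J\eps/40$ and $\delta_j=4^{j-J}\delta_J$. Then $\E\|\nabla f(\hat\theta)\|^2\le\eps^2$, with at most $C\min\{\sqrt m\,\chi^2,\chi^3\}$ calls in expectation. If $m\ge K$, then for every $s\in(0,1]$ the expected number of calls with tolerance below $s\sqrt{L\Delta}$ is at most $C\sqrt s\,\chi^3$.
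\end{corollary}

\begin{proof}
The sum in \eqref{eq:suff} is at most $\eps^2/1200$, which gives the first claim. If $m\ge K$, then $\delta_J\ge\sqrt{L\Delta}/10$. Call $r$ of a level-$j$ run can thus have tolerance below $s\sqrt{L\Delta}$ only if $2^{j-J}<\sqrt{10s}\,2^{r/2}$. Summing $66K2^j3^{-r}$ over these pairs gives at most $CK2^J\sqrt s$.
\end{proof}

\paragraph{Interpretation and choice of tolerances}
In terms of the number $n$ of calls, the gradient norm is $\mathcal O(n^{-1/3})$ uniformly in $m$, compared with $\mathcal O(n^{-1/4})$ in \cite{Salehi}. This exponent is known for exact gradients. Corollary~\ref{cor:rate} shows that on large data sets it can be attained while any fixed share of the calls, say $99\%$, uses tolerances bounded below independently of $\eps$. Condition \eqref{eq:suff} leaves freedom in how accuracy is divided among the levels, and the best division depends on the solver.

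\subsection{Total computational complexity}

\begin{assumption}\label{as:cost}
A call with tolerance $\delta$ costs $c(\delta)$. The function $c\colon(0,\infty)\to[1,\infty)$ is non-increasing, and $c(\delta/2)\le2^\nu c(\delta)$ for some $\nu\ge0$ and all $\delta>0$.
\end{assumption}

Every call is charged in full, including those inside \textsc{Refine}. By a \emph{method} we mean any randomized rule that uses the answers received so far either to choose the next call $(i,\theta,\delta)$ or to return a point $\hat\theta$. It may know $m,L,\Delta,\eps$ and $c$, and it may revisit samples freely. Define
\begin{equation}\label{eq:W}
W(\eps)\coloneqq\frac{L\Delta}{\eps^2}\Bigg(\sum_{l=0}^J\big(2^l\,c(2^l\eps)\big)^{2/3}\Bigg)^{3/2}.
\end{equation}

\begin{theorem}[Optimal total cost]\label{thm:cost}
Let Assumption~\ref{as:cost} hold and let $m\ge1$.
\begin{enumerate}
\item[(i)] There are tolerances $\delta_0,\dots,\delta_J$ for which Algorithm~\ref{alg} has expected cost at most $C_\nu W(\eps)$ and achieves $\E\|\nabla f(\hat\theta)\|^2\le\eps^2$ whenever Assumptions~\ref{as:smooth} and~\ref{as:oracle} hold.
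\item[(ii)] Let $\chi$ exceed an absolute constant. There is a dimension $d$ in which the following holds. Any method that achieves $\E\|\nabla f(\hat\theta)\|\le\eps$ for all problems and solvers satisfying Assumptions~\ref{as:smooth} and~\ref{as:oracle} has expected cost at least $W(\eps)/C_\nu$ on one of them. This remains true if only deterministic solvers, with error always at most $\delta$, are admitted.
\end{enumerate}
\end{theorem}

\begin{corollary}[Polynomial cost]\label{cor:poly}
Let $c(\delta)=\max\{1,(\sqrt{L\Delta}/\delta)^\nu\}$, and let $\chi$ be as in Theorem~\ref{thm:cost}(ii). Up to factors depending only on $\nu$, the optimal expected cost is
\[
\chi^{2+\nu}N^{(1-\nu)/2}\quad(0\le\nu<1),\qquad
\chi^3\log^{3/2}(2N)\quad(\nu=1),\qquad
\chi^{2+\nu}\quad(\nu>1).
\]
\end{corollary}

\begin{proof}
Since $2^J\le9\chi$, the quantity $2^lc(2^l\eps)$ is within a factor $9^\nu$ of $\chi^\nu2^{(1-\nu)l}$ for all $l\le J$. Substitute this in \eqref{eq:W} and sum.
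\end{proof}

For $\nu<1$ and $m\ge K$, the cost has the same order as if exact hypergradients had unit price. For $\nu>1$, it has the same order as for a single training sample.

We next consider linearly convergent inner solvers, with the cost model of \cite[Corollary~2 and Remark~3]{Salehi}. The constant $c_*$ below plays the role of $\sqrt\kappa$ there, where $\kappa$ is the lower-level condition number. It also absorbs logarithms of the lower-level constants.

\begin{corollary}[Linearly convergent solvers]\label{cor:linear}
Consider the setting of Corollary~\ref{cor:rate}. Suppose that a cold-started call takes at most $c_*(1+\log_+(D/\delta))$ inner iterations, for some $D>0$. Put $\bar c=c_*(1+\log_+(D/\sqrt{L\Delta}))$.
\begin{enumerate}
\item[(i)] With cold starts, the expected number of inner iterations is at most $C\bar c\,\chi^3$.
\item[(ii)] Suppose also that a call $(i,\theta,\delta)$ started from the final state of a call $(i,\theta',\delta')$ takes at most
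\[
c_*\Big(1+\log_+\frac{\delta'+L\|\theta-\theta'\|}{\delta}\Big)
\]
inner iterations. With warm starts from the snapshots, the expected number is at most $C\bar c\,\min\{\sqrt m\,\chi^2,\chi^3\}$.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:cost}(ii) with $c\equiv1$, the last bound is $\mathcal O(\bar c)$ times the number of calls that every method needs in the worst case.

\begin{table}[ht]
\centering
\caption{Order of the total cost for $L\Delta=1$ and $m\ge\eps^{-2}$. The third row is a lower bound for the stated class of methods, by Theorem~\ref{thm:cost}(ii) with $c\equiv1$.}\label{tab:rates}
\begin{tabular}{@{}lcccc@{}}
\toprule
Cost $c(\delta)$ of a call & $\log(1/\delta)$ & $\delta^{-\nu}$, $0<\nu<1$ & $\delta^{-1}$ & $\delta^{-\nu}$, $1<\nu<2$\\
\midrule
ISGD, fixed horizon \cite{Salehi} & $\eps^{-4}\log(1/\eps)$ & $\eps^{-4-\nu}$ & $\eps^{-5}$ & $\eps^{-4-\nu}$\\
Multilevel SGD \cite{Hu21} & $\eps^{-4}$ & $\eps^{-4}$ & $\eps^{-4}$ & $\eps^{-4}$\\
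Variance reduction, all tolerances $\mathcal O(\eps)$ & $\eps^{-3}\log(1/\eps)$ & $\eps^{-3-\nu}$ & $\eps^{-4}$ & $\eps^{-3-\nu}$\\
\midrule
Algorithm~\ref{alg} and the lower bound & $\eps^{-3}$ & $\eps^{-3}$ & $\eps^{-3}\log^{3/2}(1/\eps)$ & $\eps^{-2-\nu}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Scope of the lower bound]
The hard instances have the form \eqref{eq:problem}, with $h_i(x,\theta)=\frac12\|x-\theta\|^2$ and $g_i=f_i$. They are high-dimensional, and the bound applies to methods that see the problem only through calls. It does not exclude gains from inspecting the inner solver or from extra regularity of its errors. We make no claim about the optimal dependence on $\kappa$.
\end{remark}

\section{Conclusion and Future Work}

Small hypergradients can be reached without solving most lower-level problems accurately. Once the tolerance is matched to the time lag of a gradient difference, the mean squared tolerance in \eqref{eq:source} is replaced by the discounted sum in \eqref{eq:main}. Optimizing this sum gives the cost \eqref{eq:W}, which no method can improve by more than a constant factor in the worst case.

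This study is theoretical. Its constants are not optimized, and the method has not been tested on imaging data. It remains open how to choose the tolerances without knowing $L$, $\Delta$ or $c$, and how to combine the method with adaptive preconditioning.

\section*{Supplementary material}
\appendices

\section{Proof of Lemma~\ref{lem:refine}}

\begin{proof}
Let $I_r$ indicate that call $r$ is made, and set $I_{R+1}=0$. Then $\E I_r=3^{-r}$ for $r\le R$. Put $e_r=\zeta_r-\nabla f_i(\theta)$ if $I_r=1$, and $e_r=0$ otherwise. Summation by parts in \eqref{eq:refine} gives
\[
\hat\zeta-\nabla f_i(\theta)=\sum_{r=0}^{R-1}3^r(I_r-3I_{r+1})e_r+3^RI_Re_R .
\]
The coin that determines $I_{r+1}$ is tossed after $e_r$ is fixed. The terms of the sum are therefore martingale differences. Term $r$ has second moment at most $9^r\cdot2\cdot3^{-r}\cdot4^{-r}\delta^2=2(3/4)^r\delta^2$. So the sum has mean zero and second moment at most $8\delta^2$.

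The last term has expected norm at most $2^{-R}\delta\le\underline\delta$, which bounds the bias. Its second moment is at most $(3/4)^R\delta^2\le\delta^2$. The variance bound follows from $\sqrt8+1<4$.
\end{proof}

\section{Auxiliary results and proof of Theorem~\ref{thm:main}}

For $0\le n\le K$ and a random sequence $y$ that vanishes at negative indices, put
\[
\|y\|_n^2=\sum_{k<n}\alpha_k\E\|y_k\|^2 .
\]
All variables below are square integrable, by induction on $k$. Because the steps are non-increasing, $Z$ is a contraction for $\|\cdot\|_n$. So are $X_j$ and $A_j$.

\begin{lemma}\label{lem:second}
For every such $y$,
\[
\sum_{j=0}^{J-1}4^{-j}\|S_jy\|_n^2\le5\|(I-Z)y\|_n^2 .
\]
\end{lemma}

\begin{proof}
We have $S_0=\frac14(I-2Z-Z^2)(I-Z)$ and $S_j=\frac14(3I+X_j)(I-X_j)^2$ for $0<j<J$. Hence $\|S_0y\|_n\le\|(I-Z)y\|_n$ and $\|S_jy\|_n\le\|(I-X_j)^2y\|_n$.

Apply the parallelogram law to $(I-X_j)y$ and $X_j(I-X_j)y$. This gives
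\[
\|(I-X_j)^2y\|_n^2\le4\|(I-X_j)y\|_n^2-\|(I-X_{j+1})y\|_n^2 .
\]
After multiplication by $4^{-j}$, the right sides telescope. Their sum over $0<j<J$ is at most $\|(I-Z^2)y\|_n^2\le4\|(I-Z)y\|_n^2$.
\end{proof}

Set $M=\max_{0\le k\le K}\E F(\theta^k)$ and $B=\sum_{k<K}\alpha_k\bar\delta_k^2$.

\begin{lemma}\label{lem:track}
Under the hypotheses of Theorem~\ref{thm:main}, for $0\le n\le K$,
\[
\|z-G\|_n^2\le\Delta+\tfrac14\|z\|_n^2+\tfrac12M+400B .
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:growth} for $k=0$ and $\|G^i_k-G^i_{k-1}\|\le L\alpha_{k-1}\|z_{k-1}\|\le\frac12\|z_{k-1}\|$ for $k\ge1$. This gives
\begin{equation}\label{eq:V}
V\coloneqq\frac1m\sum_i\|(I-Z)G^i\|_n^2\le\Delta+\tfrac14\|z\|_n^2 .
\end{equation}

\emph{Size of the sampled quantities.} Let $Y^{i,j}_k$ be the exact quantity sampled at level $j$. It equals $(S_jG^i)_k$, with $G^i_{\bar k}$ subtracted when $j=J$ and $m\le K$.

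If $m>K$, then $4^J\ge K$ and $\|S_JG^i\|_n\le2\|G^i\|_n$. By \eqref{eq:growth},
\[
4^{-J}\frac1m\sum_i\|Y^{i,J}\|_n^2\le\frac4K\sum_{k<n}2L\alpha_k\E F(\theta^k)\le4M .
\]
If $m\le K$, then $Y^{i,J}_k=\frac12(G^i_k-G^i_{k-2^J})+(G^i_k-G^i_{\bar k})$. Its norm is at most $\frac32\sum_{r=0}^{2^J-1}\|G^i_{k-r}-G^i_{k-r-1}\|$, so $\|Y^{i,J}\|_n\le\frac32\,2^J\|(I-Z)G^i\|_n$. In both cases, Lemma~\ref{lem:second} yields
\begin{equation}\label{eq:Y}
\sum_{j=0}^J4^{-j}\frac1m\sum_i\|Y^{i,j}\|_n^2\le8V+4M .
\end{equation}

\emph{Decomposition of the error.} Write $y^j=S_jG+\xi^j+\beta^j+\mathbf 1_{\{j=J\}}\sigma$. The term $\sigma_k=\hat G_{\bar k}-G_{\bar k}$ is the snapshot error, and is zero if $m>K$. The term $\beta^j_k$ collects the conditional biases of the \textsc{Refine} runs on the sampled indices. The term $\xi^j_k$ collects the centered parts of these runs and the sampling errors. By \eqref{eq:identity},
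\begin{equation}\label{eq:dec}
z-G=\sum_jA_j\xi^j+\sum_jA_j\beta^j+A_J\sigma .
\end{equation}
In each $Y^{i,j}_k$, the coefficients of the evaluated hypergradients have absolute sum at most $3$ and sum of squares at most $4$.

\emph{Centered part.} Taken in order of occurrence, the sampling errors of the draws and the centered parts of the runs are martingale differences. They enter \eqref{eq:dec} with deterministic coefficients. The $\xi^j_k$ are therefore mutually orthogonal in $L^2$, and Lemma~\ref{lem:refine} gives
\[
\E\|\xi^j_k\|^2\le\frac1{16\cdot2^j}\Big(\frac1m\sum_i\E\|Y^{i,j}_k\|^2+64\,\delta_{k,j}^2\Big).
\]
By orthogonality and \eqref{eq:Y},
\[
\Big\|\sum_jA_j\xi^j\Big\|_n^2=\sum_j4^{-j}\sum_{r=0}^{2^j-1}\|Z^r\xi^j\|_n^2\le\sum_j2^{-j}\|\xi^j\|_n^2\le\tfrac12V+\tfrac14M+4B .
\]

\emph{Bias and snapshots.} Lemma~\ref{lem:refine} gives $\|\beta^j_k\|\le3\delta_{k,0}/(j+1)^2$, so $\|\sum_jA_j\beta^j\|_n\le5\sqrt B$. If $m\le K$, then $\sqrt m\ge2^{J-1}$, and the tolerances at $k$ and $\bar k$ agree. The centered parts of the $m$ snapshot runs are orthogonal, so
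\[
(\E\|\sigma_k\|^2)^{1/2}\le4\delta_{k,J}/\sqrt m+\delta_{k,0}\le9\bar\delta_k .
\]
Hence $\|A_J\sigma\|_n\le9\sqrt B$.

Substituting in \eqref{eq:dec}, we obtain $\|z-G\|_n^2\le V+\frac12M+8B+2\cdot14^2B$. Now apply \eqref{eq:V}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Smoothness and $L\alpha_k\le\frac12$ imply
\[
F(\theta^{k+1})\le F(\theta^k)-\frac{\alpha_k}2\|G_k\|^2-\frac{\alpha_k}4\|z_k\|^2+\frac{\alpha_k}2\|z_k-G_k\|^2 .
\]
Sum over $k<n$, take expectations and use Lemma~\ref{lem:track}. For all $0\le n\le K$,
\[
2\E F(\theta^n)+\|G\|_n^2+\tfrac14\|z\|_n^2\le3\Delta+\tfrac12M+400B .
\]
Maximizing over $n$ shows that $M\le\frac23(3\Delta+400B)$. The right side is thus at most $4\Delta+534B$. Since $F\ge0$, the case $n=K$ proves \eqref{eq:main}.

The sampled indices of level $j$ use at most $64\cdot2^jK$ runs. If $m\le K$, the snapshots use $m\lceil K/2^J\rceil\le2\cdot2^JK$ more at level $J$. A run makes at most $3/2$ calls in expectation. The expected total is at most $198\cdot2^JK\le400K\sqrt N$.
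\end{proof}

\section{Proofs of Theorem~\ref{thm:cost}(i) and Corollary~\ref{cor:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:cost}(i)]
Put $\delta_*=2^{-8}\eps$. For $0\le l\le J$ define
\[
c_l=c(2^l\delta_*),\quad \Sigma=\sum_{l=0}^J(2^lc_l)^{2/3},\quad w_l=\frac{(2^lc_l)^{2/3}}{\Sigma},\quad
\omega_l=\sum_{l'=0}^l(2/3)^{l-l'}w_{l'},\quad b_l=\frac{2^l}{\sqrt{\omega_l}} .
\]
Then $w_l\le\omega_l\le1$, $\sum_l\omega_l\le3$ and $\omega_l\ge\frac23\omega_{l-1}$. Consequently
\begin{equation}\label{eq:b}
b_l\ge2^l,\qquad b_l\le\tfrac52b_{l-1},\qquad b_lc_l\le w_l\Sigma^{3/2},\qquad b_0^3c_0=\Sigma^{3/2}.
\end{equation}
Let $l(j)\le j$ be the least $l$ with $b_l\ge2^j$, and choose $\delta_j=2^{l(j)}\delta_*$. In particular, $\delta_0=\delta_*$.

\emph{Accuracy.} If $l(j)=l\ge1$, then $2^j>b_{l-1}$. Therefore
\[
\sum_j4^{-j}\delta_j^2\le\delta_*^2\Big(\frac43+\frac43\sum_{l=1}^J\frac{4^l}{b_{l-1}^2}\Big)
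=\delta_*^2\Big(\frac43+\frac{16}3\sum_{l=1}^J\omega_{l-1}\Big)\le18\delta_*^2 ,
\]
and \eqref{eq:suff} applies.

\emph{Cost.} Let $R_j$ be the refinement depth at level $j$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:refine}, the expected cost is at most
\[
66K\sum_{j=0}^J2^j\sum_{r=0}^{R_j}3^{-r}c(2^{l(j)-r}\delta_*).
\]
We split the double sum. Since $\sum_{j:\,l(j)=l}2^j\le2b_l$, the terms with $r\le l(j)$ contribute at most
\[
2\sum_l\sum_{r\le l}3^{-r}b_lc_{l-r}\le2\sum_{r\ge0}(5/6)^r\sum_lb_lc_l\le12\,\Sigma^{3/2},
\]
by \eqref{eq:b}.

For $l(j)<r\le R_j$, minimality of $R_j$ gives $2^{r-l(j)}<2(j+1)^2$. The call then costs at most $(2(j+1)^2)^\nu c_0\le C_\nu2^{j/10}c_0$. These terms contribute at most
\[
C_\nu c_0\sum_j2^{1.1j}3^{-l(j)}\le C_\nu c_0\sum_lb_l^{1.1}3^{-l}\le C_\nu c_0b_0^{1.1}\le C_\nu\Sigma^{3/2}.
\]
Here we used \eqref{eq:b} and $(5/2)^{1.1}<3$. Finally, $K\Sigma^{3/2}\le17\cdot2^{8\nu}W(\eps)$.
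\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Call $r$ of a level-$j$ run has tolerance $2^{-r-2(J-j)}\delta_J$. Suppose each call of the run takes at most $c_*(1+\log_+(Y/\delta))$ iterations, where $Y$ is fixed before the run. The conditional expected work of the run is then at most
\begin{equation}\label{eq:run}
Cc_*\big(1+J-j+\log_+(Y/\delta_J)\big).
\end{equation}
Note that $\sum_j2^j(1+J-j)\le C2^J$. The function $t\mapsto t(1+\log_+(a/t))$ is non-decreasing for each $a>0$, and $\sqrt N\eps/40\le\delta_J$. Since $N\le K$, it follows that
\begin{equation}\label{eq:mono}
c_*\sqrt N\big(1+\log_+(D/\delta_J)\big)\le C\bar c\sqrt K .
\end{equation}

(i) Sum \eqref{eq:run} over all runs with $Y=D$, and apply \eqref{eq:mono}. The total is at most $C\bar cK^{3/2}$.

(ii) If $m>K$, use (i). Let $m\le K$. The first snapshot is cold-started, and by \eqref{eq:mono} its expected work is at most $C\bar c\sqrt{mK}$. Start every other call for sample $i$ from the first call for $i$ in the latest completed snapshot. That call had tolerance $\delta_J$.

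In iteration $k$, both the stored point and the requested point are iterates with indices in $[k-2^{J+1},k]$. So \eqref{eq:run} applies with $Y=\delta_J(1+U_k)$, where
\[
U_k=\frac{20}{2^J\eps}\sum_{r=1}^{2^{J+1}}\|z_{k-r}\|
\]
is determined before iteration $k$. The sampled indices of this iteration need conditional expected work at most $Cc_*2^J(1+U_k)$. A snapshot needs at most $Cc_*m(1+U_k)$.

By \eqref{eq:main}, $\frac1K\sum_{k<K}\E\|z_k\|^2\le4\eps^2$, so $\sum_{k<K}\E\|z_k\|\le2K\eps$. Hence $\sum_{k<K}\E U_k\le80K$, and the same sum over multiples of $2^J$ is at most $80K2^{-J}$. There are at most $K2^{-J}$ snapshots after the first, and $m\le4^J$. The expected work after the first snapshot is therefore at most $Cc_*2^JK\le Cc_*\sqrt m\,K$.
\end{proof}

\section{Auxiliary results and proof of Theorem~\ref{thm:cost}(ii)}

The hard instance is a sum of independent chains, one for each dyadic range of tolerances. A chain keeps a large gradient until a sequence of hidden directions has been found. Calls that are too coarse for a chain reveal nothing about its next direction.

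\subsection{A single chain}

\begin{lemma}\label{lem:chain}
There are absolute constants $C_0\ge1$ and $\tau\in(0,1)$ with the following property. Let $u_1,\dots,u_T\in\R^n$ be orthonormal, and let $v_1,\dots,v_T\in\R^n$ have norm at most $s$, where $s\ge1$. Call $x=(x_0,\dots,x_T)\in(\R^n)^{T+1}$ \emph{$t$-blind} if $|\langle u_r,y\rangle|\le2\tau\|y\|$ for all $r\ge t$ and all blocks $y$ of $x$. There is a function $H(x;u,v)$, affine in $v$, such that:
\begin{enumerate}
\item[(a)] $\nabla H$ is $C_0s$-Lipschitz, and $H(0)-\inf H\le C_0(T+s)$.
\item[(b)] $\|\nabla H(x;u,u)\|\ge1/4$ at every $T$-blind point.
\item[(c)] For $1\le t\le T$, there is a function $H^{<t}$ determined by $(u_r,v_r)_{r<t}$, and a function $H^{=t}$ determined by these vectors and $v_t$, such that at every $t$-blind point
\[
\nabla H=\nabla H^{<t}+\nabla H^{=t},\qquad\|\nabla H^{=t}\|\le C_0s .
\]
\end{enumerate}
\end{lemma}

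\begin{proof}
\emph{Building blocks.} Fix a smooth non-decreasing $\Gamma\colon\R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Fix a smooth non-decreasing $\psi\colon\R\to[-2,2]$ that equals the identity on $[-1,1]$ and has a compactly supported derivative. For $p,q\in\R^T$ put $\vartheta_t=\frac\pi2\Gamma(p_t/2)$ and
\[
a_t(p)=\cos^2\vartheta_t\prod_{r<t}\sin^2\vartheta_r,\qquad
\Xi(p,q)=\sum_ta_t(p)\big[\psi(q_t)+\Gamma(q_t)(2+\psi(p_t))\big].
\]
We claim that, uniformly in $T$,
\begin{equation}\label{eq:a}
\sum_ta_t\le1,\qquad\sum_t|Da_t[h]|\le C\|h\|,\qquad\sum_t|D^2a_t[h,h]|\le C\|h\|^2 .
\end{equation}
To see this, let $b(\vartheta)=\bigotimes_r(\cos\vartheta_r,\sin\vartheta_r)$. The vectors $b$, $\partial_rb$ and $\partial_r\partial_{r'}b$ with $r<r'$ are orthonormal, and $\partial_r^2b=-b$. Thus $\|Db[h]\|=\|h\|$ and $\|D^2b[h,h]\|\le\sqrt3\|h\|^2$. Moreover, $a_t=\|\Pi_tb\|^2$ for mutually orthogonal coordinate projections $\Pi_t$. Cauchy--Schwarz now gives \eqref{eq:a} in the variable $\vartheta$. The map $p\mapsto\vartheta$ acts coordinatewise with bounded first and second derivatives, so the chain rule gives \eqref{eq:a} in $p$.

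\emph{Construction.} By \eqref{eq:a}, an absolute constant $C_1$ bounds each $|\partial_{p_t}\Xi|$ and also $\sum_t|\partial_{q_t}\Xi|$. Put
\[
\Omega(p,q)=\Xi(p,q)+(C_1+2)\sum_t\int_0^{p_t}\Gamma,\qquad C_2=1+\sup\Gamma',\qquad R_0=1+C_2(2C_1+2),\qquad\tau=\frac1{20R_0}.
\]
Let $\rho(y)=(1-\Gamma(\|y\|/(4R_0)))\,y$. This map is the identity for $\|y\|\le R_0$. It satisfies $\|\rho\|\le2R_0$, $\|D\rho\|\le C_2$ and $\|D^2\rho\|\le C$. With $p_t=\langle u_t,\rho(x_t)\rangle$ and $q_t=\langle u_t,\rho(x_0)\rangle$, define
\begin{equation}\label{eq:H}
H(x;u,v)=\tfrac12\|x\|^2-\Omega(p,q)-\sum_ta_t(p)\langle v_t-u_t,\rho(x_0)\rangle .
\end{equation}
At a $t$-blind point, $|p_r|,|q_r|\le4\tau R_0=1/5$ for all $r\ge t$.

\emph{Proof of (a).} The map $x\mapsto p$ acts blockwise with bounded first and second derivatives, so \eqref{eq:a} also holds in $x$. In \eqref{eq:H}, each $a_t$ multiplies a function whose value, gradient and Hessian are bounded by $Cs$. By \eqref{eq:a}, the sum of these products has value, gradient and Hessian bounded by $Cs$. The integrals in $\Omega$ depend on distinct blocks, and each has bounded value and Hessian. Hence $\|\nabla^2H\|\le Cs$ and $|H-\frac12\|x\|^2|\le C(T+s)$, which gives (a).

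\emph{Proof of (b).} Let $v=u$, let $x$ be $T$-blind, and suppose $\|\nabla H(x)\|<1/4$. Each block of $x$ then has norm at most $\frac14+C_2(2C_1+2)<R_0$, so $\rho$ is the identity near it. Take the inner product of $u_t$ with blocks $t$ and $0$ of $\nabla H$. This gives
\begin{equation}\label{eq:fix}
p_t>\partial_{p_t}\Omega-\tfrac14,\qquad q_t>\partial_{q_t}\Omega-\tfrac14\qquad\text{for all }t .
\end{equation}
If $p_t\ge\frac12$, then $\partial_{p_t}\Omega\ge2$, and so $p_t>1$. Thus no $p_t$ lies in $[\frac12,1]$. Since $p_T\le\frac15$, there is a first $t$ with $p_t<\frac12$. Near $p$, we have $a_t=1$ and $a_r=0$ for $r\ne t$.

Any real $y$ with $y>\psi'(y)-\frac14$ exceeds $\frac34$, because $y>-\frac14$ and $\psi'=1$ on $[-1,1]$. For our index $t$ we have $\partial_{q_t}\Omega\ge\psi'(q_t)$, so \eqref{eq:fix} gives $q_t>\frac34$. Then $\Gamma(q_t)=1$ and $\partial_{p_t}\Omega\ge\psi'(p_t)$. Now \eqref{eq:fix} gives $p_t>\frac34$, a contradiction.

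\emph{Proof of (c).} Near a $t$-blind point, $\vartheta_r=0$ and $\int_0^{p_r}\Gamma=0$ for $r\ge t$. Hence all terms of \eqref{eq:H} with index $r>t$ vanish. The bracket with index $t$ in $\Xi$ equals $q_t$. The terms with index $t$ therefore add up to
\[
H^{=t}(x)\coloneqq-\langle v_t,\rho(x_0)\rangle\prod_{r<t}\sin^2\vartheta_r .
\]
There the product equals $a_t$, so $\|\nabla H^{=t}\|\le Cs$ by \eqref{eq:a}. Let $H^{<t}$ consist of $\frac12\|x\|^2$ and the terms with index below $t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}(ii)}

\begin{proof}
By translation, we may take $\theta^0=0$.

\emph{Step 1: weights of the chains.} Fix an absolute power of two $\gamma\ge256C_0$. For $0\le l\le J$ put $c_l=c(\gamma2^l\eps)$, and set $c_{J+1}=0$. Define
\[
e_l=c_l-c_{l+1}\ge0,\qquad\Sigma=\sum_{l=0}^J(2^le_l)^{2/3}>0,\qquad w_l=\frac{(2^le_l)^{2/3}}{\Sigma}.
\]
We have $2^lc_l=\sum_{l'\ge l}2^{l-l'}\,2^{l'}e_{l'}$. Subadditivity of $t\mapsto t^{2/3}$ gives $\sum_l(2^lc_l)^{2/3}\le\Sigma/(1-2^{-2/3})\le3\Sigma$. With Assumption~\ref{as:cost}, this shows
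\begin{equation}\label{eq:WS}
W(\eps)\le C_\nu K\Sigma^{3/2}.
\end{equation}
Let $\mathcal L=\{l:w_l\ge4^{l-J-1}\}$. The other indices have total weight at most $\frac13$, so $\sum_{l\in\mathcal L}w_l\ge\frac23$.

Let $\eta\in(0,\frac1{16}]$ be an absolute constant to be fixed in Step~2, and put $Q=\eta K\Sigma^{3/2}$. By \eqref{eq:WS}, it suffices to show that a method whose expected cost is always at most $Q/2$ fails on some instance. For $l\in\mathcal L$ define
\[
\lambda_l=32\eps\sqrt{w_l},\qquad m_l=\Big\lceil\frac{\eta4^l}{w_l}\Big\rceil,\qquad h_l=\lceil\tau^2m_l\rceil,\qquad n_l=\frac{3Qw_l}{e_l},\qquad T_l=\Big\lceil\frac{n_l}{h_l}\Big\rceil .
\]
Since $\eta4^l/w_l\le\eta4^{J+1}\le N$, we have $m_l\le m$.

\emph{Step 2: the instance.} For each $l\in\mathcal L$, split $\{1,\dots,m\}$ into groups $I^l_1,\dots,I^l_{m_l}$, each of size at least $m/(2m_l)$. Independently for each $l$, draw a uniformly random orthonormal family $(\xi^l_{t,g})_{t\le T_l,\,g\le m_l}$ in $\R^n$. The dimension $n$ is chosen in Step~4. Put
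\[
u^l_t=\frac1{\sqrt{m_l}}\sum_g\xi^l_{t,g},\qquad v^{l,i}_t=\frac{m}{|I^l_g|\sqrt{m_l}}\,\xi^l_{t,g}\quad\text{for }i\in I^l_g .
\]
For fixed $l$, the $u^l_t$ are orthonormal. Also $\frac1m\sum_iv^{l,i}_t=u^l_t$ and $\|v^{l,i}_t\|\le s_l\coloneqq2\sqrt{m_l}$. Let $\theta=(\theta_l)_{l\in\mathcal L}$ with $\theta_l\in(\R^n)^{T_l+1}$, let $\ell_l=C_0s_l\lambda_l/L$, and define
\[
f_i(\theta)=\sum_{l\in\mathcal L}\lambda_l\ell_l\,H(\theta_l/\ell_l;u^l,v^{l,i}).
\]
Because $H$ is affine in $v$, the average $f$ is the same sum with $u^l$ in place of $v^{l,i}$.

The chains use disjoint variables, so each $f_i$ is $L$-smooth by Lemma~\ref{lem:chain}(a). That lemma and $T_l\le1+n_l/(\tau^2m_l)$ also give
\[
f_i(0)-f_i^{\inf}\le\frac{C_0^2}L\sum_l\lambda_l^2s_l(T_l+s_l)\le\frac{C\eps^2}L\sum_lw_l\Big(\frac{n_l}{\sqrt{m_l}}+m_l\Big).
\]
The two terms satisfy
\[
\frac{n_l}{\sqrt{m_l}}\le\frac{3Qw_l^{3/2}}{\sqrt\eta\,2^le_l}=3\sqrt\eta\,K,\qquad\sum_lw_lm_l\le1+\eta\sum_{l\le J}4^l\le1+6\eta K .
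\]
Since $K\le17\chi^2$, the gap is at most $C\Delta(\chi^{-2}+\sqrt\eta)$, with $C$ independent of $\eta$. Fix $\eta$ small and require $\chi$ to be large, so that this is at most $\Delta$. Assumption~\ref{as:smooth} then holds for every choice of the families.

\emph{Step 3: an idealized solver.} Say that a call is \emph{fine} for $l$ if its tolerance is below $\gamma2^l\eps$. At any time, let $N_l$ be the number of completed calls that were fine for $l$, and let $t_l=1+\lfloor N_l/h_l\rfloor$ be the current \emph{stage} of chain $l$. The idealized solver answers $(i,\theta,\delta)$ chain by chain. With the functions of Lemma~\ref{lem:chain} for $(u^l,v^{l,i})$, evaluated at $\theta_l/\ell_l$, it returns
\[
\begin{cases}
\lambda_l\nabla H&\text{if }t_l>T_l,\\
\lambda_l(\nabla H^{<t_l}+\nabla H^{=t_l})&\text{if $t_l\le T_l$ and the call is fine for $l$},\\
\lambda_l\nabla H^{<t_l}&\text{otherwise}.
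\end{cases}
\]
Call a point \emph{good} if $\theta_l$ is $t_l$-blind for every $l\in\mathcal L$ with $t_l\le T_l$. At a good point, Lemma~\ref{lem:chain}(c) shows that only the third case makes an error. Its norm is at most
\[
C_0s_l\lambda_l=64C_0\eps\sqrt{w_lm_l}\le128C_02^l\eps .
\]
This case occurs only for $l$ with $\gamma2^l\eps\le\delta$. The total error is therefore at most $256C_0\delta/\gamma\le\delta$.

\emph{Step 4: the points are good with high probability.} Run the method with the idealized solver. A vector $\xi^l_{t,g}$ is \emph{revealed} when stage $t$ of chain $l$ ends, or earlier if a fine call in that stage uses an index in $I^l_g$. Each answer depends on the random families only through revealed vectors. The label of the next vector to be revealed is determined by the method's random seed and the vectors already revealed.

By induction, given the seed and the revealed vectors, the other vectors of each chain form a uniformly random orthonormal family in the orthogonal complement of that chain's revealed vectors. The next point that the method submits or returns is determined by the same information. So for each of its $\R^n$-blocks $y$ and each unrevealed $\xi$ of chain $l$, the conditional mean of $\langle\xi,y\rangle^2$ is at most $\|y\|^2/(n-m_lT_l)$.

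Consider the first $\lfloor Q\rfloor+1$ points submitted or returned. The number of pairs $(\xi,y)$ involved is bounded independently of $n$ and of the method. By Markov's inequality and a union bound, we can choose $n$, independently of the method, so that the following event $\mathcal G$ has probability at least $\frac34$: all these pairs satisfy $|\langle\xi,y\rangle|\le\tau\|y\|/\sqrt m$.

When a point is chosen and $r\ge t_l$, at most $h_l-1<\tau^2m_l$ of the vectors $\xi^l_{r,g}$ have been revealed. Hence, on $\mathcal G$,
\[
|\langle u^l_r,y\rangle|\le\Big(\sqrt{\frac{h_l-1}{m_l}}+\tau\sqrt{\frac{m_l}m}\Big)\|y\|\le2\tau\|y\| .
\]
All these points are therefore good on $\mathcal G$.

The actual solver returns the idealized answer if it is within $\delta$ of $\nabla f_i(\theta)$, and returns $\nabla f_i(\theta)$ otherwise. For fixed families, it is deterministic and always meets its tolerance. By Step~3 and induction, on $\mathcal G$ the actual and idealized runs have the same first $\lfloor Q\rfloor+1$ points.

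\emph{Step 5: counting the cost.} Suppose the expected cost is at most $Q/2$ on every instance. With probability at least $\frac14$, the event $\mathcal G$ holds and the actual run costs at most $Q$. Since $c\ge1$, the run then makes at most $\lfloor Q\rfloor$ calls, so its output $\hat\theta$ is good.

If $l_0$ is the least index for which a call is fine, the call costs at least $c_{l_0}=\sum_{l\ge l_0}e_l$. At the end of the run, therefore, $\sum_lN_le_l\le Q$. Since $n_le_l=3Qw_l$, the chains with $N_l\ge n_l$ have total weight at most $\frac13$. The remaining chains in $\mathcal L$ have total weight at least $\frac13$, and each satisfies $t_l\le T_l$. Summing Lemma~\ref{lem:chain}(b) over them gives
\[
\|\nabla f(\hat\theta)\|^2\ge\frac1{16}\cdot(32\eps)^2\cdot\frac13>21\eps^2 .
\]
Averaged over the families, $\E\|\nabla f(\hat\theta)\|\ge\frac14\sqrt{21}\,\eps>\eps$. The method thus fails for some fixed choice of the families.
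\end{proof}

\end{document}
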